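\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bX}{\mathbb X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Benign overfitting beyond the Dvoretzky dimension:\\ the minimum norm interpolant estimator for an arbitrary norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum norm interpolant estimator in Gaussian linear regression with $N$ observations and $p$ features, for an arbitrary norm. The geometrical explanation of benign overfitting has two ingredients: a decomposition of the feature space, and the Dvoretzky--Milman theorem on the part that absorbs the noise. We show that the first is present for every norm and that the second can be dispensed with.

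To each problem we attach a positive semi-definite matrix of trace $N$, the mean Jacobian of the projection onto a convex cone. Overfitting is benign if and only if a bias term vanishes and all but $o(N)$ eigenvalues of this matrix tend to zero. It follows that every norm overfits benignly, for a suitable covariance, as soon as $p\gg N$. For a norm with enough symmetries, the identity covariance already makes the noise harmless. The price of overfitting is then at most of order $\log\log(p/N)/\log(p/N)+N^{-1/2}$, so that the $\ell_1$-norm is the worst such norm up to the double logarithm. For instance, the nuclear norm of $d\times\dots\times d$ tensors of order $m$ overfits benignly on rank one signals in the whole range $d\ll N\ll d^m$, although its Dvoretzky dimension is of order $d$. The main tool is a dimension-free, rotation-invariant improvement of the Gaussian Poincar\'e inequality for gradients of convex functions.
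\end{abstract}

\section{Introduction}

An estimator that reproduces noisy labels exactly can still predict almost optimally. For the minimum $\ell_2$-norm interpolant, this \emph{benign overfitting} (BO) is well understood \cite{BLLT,TB,BMR}, and Lecu\'e and Shang \cite{LS} gave it a geometrical explanation. The feature space splits into a subspace of dimension $o(N)$, where the signal is estimated, and its complement, where the noise is absorbed. On the complement, the Dvoretzky--Milman theorem makes the design act as a multiple of an isometry. They suggested that both ingredients might be characteristic of interpolant estimators in general. This paper determines what remains of that picture for an arbitrary norm.

\subsection{The Gaussian design linear regression model}
Let $2\le N<p$. We observe $y=\bX\beta^*+\xi$, where $\bX=G\Sigma^{1/2}$, $G$ is an $N\times p$ standard Gaussian matrix, $\Sigma$ is positive definite, and $\xi\sim\mathcal N(0,\sigma^2I_N)$ is independent of $G$, with $\sigma>0$.

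\subsection{The minimum norm interpolant estimator}
Let $\norm{\cdot}$ be any norm on $\R^p$, with unit ball $B$, and let
\[
\hat\beta\in\argmin\big(\norm{\beta}:\ \bX\beta=y\big).
\]
All our statements hold simultaneously for all minimizers. The excess risk is $\norm{\hat w}_2^2$, where $\hat w=\Sigma^{1/2}(\hat\beta-\beta^*)$. We work with the \emph{relative excess risk} and with its part in a subspace $V\subset\R^p$:
\[
\cE=\frac{\norm{\hat w}_2^2}{\sigma^2+\norm{\hat w}_2^2},\qquad
\cE_V=\frac{\norm{P_V\hat w}_2^2}{\sigma^2+\norm{\hat w}_2^2}.
\]
When $\cE\le1/2$, the excess risk lies between $\sigma^2\cE$ and $2\sigma^2\cE$. Along a sequence of problems with $N\to\infty$, overfitting is \emph{benign} if $\cE\to0$ in probability.

\subsection{Organization of the paper}
Section~\ref{sec:tools} presents the two geometrical tools. Section~\ref{sec:approach} replaces $\hat\beta$ by the projection of a Gaussian vector onto a cone. Section~\ref{sec:main} contains the general upper and lower bounds and the necessary and sufficient conditions for BO. The longer proofs are in the appendix.

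\subsection{Notation}
The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $g$ for a standard Gaussian vector, $P_V$ for the orthogonal projection onto $V$, and $\ell^*(L)=\E\sup_{x\in L}\inr{g,x}$ for the Gaussian mean width. The \emph{Dvoretzky dimension} attached to $B$ is $d_*=(\ell^*(B)/\max_{x\in B}\norm{x}_2)^2$. It is the sample size up to which $GB$ is close to a Euclidean ball. The deviation parameter $t$ always belongs to $[1,\sqrt N]$. Finally,
\[
\omega(s)=\frac{\log\log(16/s)}{\log(16/s)}\quad\text{for }0<s\le1,
\]
with $\omega(0)=0$ and $\omega(s)=\omega(1)$ for $s>1$. This function is non-decreasing. It satisfies $s\lesssim\omega(s)$ on $[0,1]$ and $\omega(Cs^{1/4})\lesssim\omega(s)$.

\subsection{Earlier results on benign overfitting in linear regression}
For the $\ell_2$-norm, the noise contributes
\begin{equation}\label{eq:l2}
\sigma^2\Big(\frac{k^*}{N}+\frac{N\Tr(\Sigma_{k^*+1:p}^2)}{\Tr^2(\Sigma_{k^*+1:p})}\Big)
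\end{equation}
to the excess risk, up to constants, provided $k^*$ is at most a small multiple of $N$ \cite{BLLT,TB,LS}. Here $k^*$ is the number of top eigenvalues of $\Sigma$ that must be removed for the remaining part $\Sigma_{k^*+1:p}$ to have Dvoretzky dimension larger than a constant times $N$. Matching bounds on the bias, for every $\beta^*$, turn this into a necessary and sufficient condition \cite{LS}.

For a general norm, Koehler, Zhou, Sutherland and Srebro \cite{KZSS} found sufficient conditions. When $\Sigma=I_p$, $\sigma=1$ and no direction is split off, they include
\begin{equation}\label{eq:KZSS}
\norm{\beta^*}\ell^*(B)\ \ll\ \sqrt N\ \ll\ \ell^*(B)/\E\norm{x^*(g)}_2,
\end{equation}
where $x^*(g)$ maximizes $\inr{g,\cdot}$ on $B$. If all extreme points of $B$ have the same length, the second condition reads $N\ll d_*$, and the first then forces $\norm{\beta^*}_2\to0$. Sufficient conditions for non-Gaussian designs were obtained by Adamczak, Lecu\'e, Shang and Strzelecka \cite{ALSS} for $\ell_q$-norms, and by Barzilai and Shamir \cite{BS} for more general norms. Both works require a property of Dvoretzky--Milman type.

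Beyond the Dvoretzky dimension, the known results exploit the particular norm. For the $\ell_1$-norm, with $\Sigma=I_p$, a sparse signal and $p$ polynomially larger than $N$ (and in a somewhat wider range), Wang, Donhauser and Yang \cite{WDY} proved that
\begin{equation}\label{eq:l1}
\norm{\hat w}_2^2=\frac{(1+o(1))\,\sigma^2}{\log(p/N)}.
\end{equation}
The $\ell_q$-norms are treated in \cite{DRSY} and $2$-uniformly convex norms in \cite{KB}. Kur and Pathak \cite{KP} give a geometrical proof of \eqref{eq:l1}. For general norms in isotropic position, they bound the component of the error along $\beta^*$.

\subsection{Questions}
\begin{itemize}
\item Is \eqref{eq:l1} a special property of the cross-polytope?
\begin{center}Can \emph{every} norm absorb noise harmlessly as soon as $p\gg N$?\end{center}
Dvoretzky's theorem cannot answer this, since it only guarantees $d_*\gtrsim\log p$.
\item Conditions such as \eqref{eq:KZSS} are not necessary, as \eqref{eq:l1} shows.
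\begin{center}What are the necessary and sufficient conditions for BO, for an arbitrary norm?\end{center}
\item A general norm has no reason to be compatible with the eigenspaces of $\Sigma$.
\begin{center}Is there always a feature space decomposition behind BO?\end{center}
\end{itemize}

\subsection{Our contribution}
\begin{itemize}
\item Theorems~\ref{theo:sym} and~\ref{theo:every} answer the first question positively. They assume no Euclidean section, no uniform convexity and no preferred basis.
\item Theorem~\ref{theo:main} and Corollary~\ref{cor:iff} answer the second question for every norm, every $\Sigma$ and every $\beta^*$. As in the Euclidean case, the condition on the noise term involves only the spectrum of one matrix.
\item The eigenspaces of this matrix provide the decomposition. Theorem~\ref{theo:fsd} shows that $\hat\beta$ is consistent as soon as it is consistent on one deterministic subspace of dimension at most $N+1$.
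\item These results rest on a variance inequality for gradients of convex functions, Theorem~\ref{theo:var}. Its proof is the main technical contribution.
\end{itemize}

\subsection{Our main result for norms with enough symmetries}
We say that a norm has \emph{enough symmetries} if the group of orthogonal maps preserving $B$ acts irreducibly on $\R^p$.

\begin{Theorem}\label{theo:sym}
Assume that $\norm\cdot$ has enough symmetries and that $\Sigma=I_p$. For every $\beta^*$, with probability at least $1-2e^{-t^2/2}$,
\[
\cE\le C\left(\omega\Big(\frac Np\Big)+\frac{\norm{\beta^*}\,\ell^*(B)}{\sigma\sqrt N}+\frac t{\sqrt N}\right).
\]
If the norm is invariant under permutations and sign changes of the coordinates, $\omega(N/p)$ can be replaced by $1/\log(ep/N)$.
\end{Theorem}

The second condition in \eqref{eq:KZSS} is thus replaced by $N\ll p$, which is necessary by Theorem~\ref{theo:main}. In view of \eqref{eq:l1}, the term $\omega(N/p)$ is optimal up to its double logarithm. If $\beta^*$ is proportional to a point of $B$ of maximal length and $\norm{\beta^*}_2\lesssim\sigma$, the second term is $\lesssim\sqrt{d_*/N}$. Overfitting is then benign whenever
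\[
d_*\ll N\ll p .
\]

As an example, take the nuclear norm on $(\R^d)^{\otimes m}$, with $m\ge2$ fixed. Its unit ball is the convex hull of the unit rank one tensors. It is invariant under the irreducible action of $O(d)^m$, and $\ell^*(B)\le m\sqrt d$. If $\beta^*$ is a sum of $r$ rank one tensors of length $O(\sigma/\sqrt r)$, overfitting is benign for $rd\ll N\ll d^m$. The theorem applies equally to Schatten norms, group norms with equal blocks, sorted $\ell_1$-norms, and the atomic norm of any orbit of an irreducible orthogonal group.

\subsection{Our main result for arbitrary norms}
Without symmetries, the covariance has to be adapted to the norm. This is already so for ellipsoids, by \eqref{eq:l2}.

\begin{Theorem}\label{theo:every}
Let $\norm\cdot$ be any norm on $\R^p$, let $V$ be any subspace of dimension $k\le N-2$, and let $R>0$. There is a covariance matrix $\Sigma$ such that, for every $\beta^*\in V$ with $\|\Sigma^{1/2}\beta^*\|_2\le R$, with probability at least $1-2e^{-t^2/2}$,
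\[
\cE\le C\left(\frac kN+\omega\Big(\frac Np\Big)+\frac t{\sqrt N}\right).
\]
\end{Theorem}

\section{Two geometrical properties of Gaussian vectors}\label{sec:tools}

\subsection{Random sections of a convex cone}
The arguments of this subsection are variations on those of Gordon \cite{Gordon} and of Amelunxen, Lotz, McCoy and Tropp \cite{ALMT}. Comparisons between a constrained estimator and a projection in the Gaussian sequence model appear in \cite{TOH,Han}.

Write $\R^{p+1}=\R e_0\oplus\R^p$. For a closed convex cone $\cC\subset\R^{p+1}$, let $\Pi_\cC$ be the Euclidean projection onto $\cC$. It is $1$-Lipschitz and is the gradient of the convex function $\frac12\norm{\Pi_\cC(\cdot)}_2^2$. The vector $x-\Pi_\cC x$ is orthogonal to $\Pi_\cC x$ and lies in the polar cone, and $\norm{\Pi_\cC x}_2=\max(\inr{x,z}:z\in\cC,\norm z_2\le1)$. Set
\[
\delta(\cC)=\E\norm{\Pi_\cC g}_2^2,\qquad A(\cC)=\E[(\Pi_\cC g)g^\top]=\E\nabla\Pi_\cC(g).
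\]
The first quantity is the statistical dimension of \cite{ALMT}. The matrix $A(\cC)$ is symmetric, $0\preceq A(\cC)\preceq I$, and $\Tr A(\cC)=\delta(\cC)$.

If $\cC\subset\cC'$, then $\inr{\Pi_{\cC'}g,\Pi_\cC g}\ge\inr{g,\Pi_\cC g}=\norm{\Pi_\cC g}_2^2$, and therefore
\begin{equation}\label{eq:nested}
\E\norm{\Pi_{\cC'}g-\Pi_\cC g}_2^2\le\delta(\cC')-\delta(\cC).
\end{equation}
In particular, $\delta$ is strictly increasing for inclusion. If $\cC_n\to\cC$ in the sense of Painlev\'e--Kuratowski, the projections converge pointwise \cite[Proposition~4.9]{RW}. By dominated convergence, $\delta(\cC)$, $A(\cC)$ and $\E\Pi_\cC g$ are continuous in $\cC$. For a compact convex set $L\subset\R^p$ we write
\[
\cone(L)=\{s(\sigma,w):\ s\ge0,\ w\in L\}.
\]
This closed convex cone depends continuously on $L$.

\begin{Proposition}\label{prop:cone}
Let $\Gamma$ be an $N\times(p+1)$ standard Gaussian matrix. Each of the following holds with probability at least $1-e^{-t^2/2}$.
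\begin{itemize}
\item[i)] If $\delta(\cone(L))\ge(\sqrt N+2+t)^2$, there is $w\in L$ with $\Gamma(\sigma,w)=0$.
\item[ii)] Let $\cC\subset\cC'$ be closed convex cones with $\delta(\cC)=N$ and $\delta(\cC')\le(1+\varepsilon)N$, and let $V$ be a fixed subspace. Every unit vector $x\in\cC'\cap\ker\Gamma$ satisfies
\[
\Big|\norm{P_Vx}_2-\big(\E\norm{P_V\Pi_\cC g}_2^2/N\big)^{1/2}\Big|\le6\big(\varepsilon+t/\sqrt N\big)^{1/2}.
\]
\end{itemize}
\end{Proposition}

\begin{proof}
Gordon's inequality \cite{Gordon} states that, for compact sets $M_1,M_2$ of unit vectors and a standard Gaussian matrix $W$ of matching size,
\[
\E\min_{a\in M_1}\max_{x\in M_2}\inr{a,Wx}\ge\ell^*(M_2)-\ell^*(M_1).
\]
The min-max is a $1$-Lipschitz function of $W$. Hence, if the right-hand side is at least $t$, the min-max is positive with probability at least $1-e^{-t^2/2}$. We also use $\sqrt N-1\le\ell^*(S^{N-1})\le\sqrt N$.

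i) Let $\cC=\cone(L)$, let $M$ be its set of unit vectors, and fix $x_1\in M$. Then $\max_{x\in M}\inr{g,x}\ge\norm{\Pi_\cC g}_2-|\inr{g,x_1}|$. The variance of $\norm{\Pi_\cC g}_2$ is at most $1$, so $\ell^*(M)\ge\sqrt{\delta(\cC)}-2\ge\sqrt N+t$. With the stated probability, every unit $a\in\R^N$ thus satisfies $\inr{a,\Gamma x}>0$ for some $x\in M$. No hyperplane then separates $0$ from the compact convex set $\Gamma(\{\sigma\}\times L)$, which must contain $0$.

ii) Let $Z=\Pi_{\cC'}g/\sqrt N$, $\mu=\E\norm{P_VZ}_2$ and $\Delta=\norm{P_VZ}_2-\mu$. The Poincar\'e inequality gives $\E\Delta^2\le1/N$. Put $\kappa^2=2\varepsilon+10t/\sqrt N$, and let $M$ be the set of unit vectors $x\in\cC'$ with $|\norm{P_Vx}_2-\mu|\ge\kappa$. For $x\in M$,
\[
\inr{g,x}\le\sqrt N\inr{Z,x}=\frac{\sqrt N}2\big(1+\norm Z_2^2-\norm{x-Z}_2^2\big)
\le\frac{\sqrt N}2\Big(1+\norm Z_2^2-\frac{\kappa^2}2+\Delta^2\Big).
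\]
If $M$ is not empty, this gives $\ell^*(M)\le\sqrt N+\frac12-\frac{5t}2\le\sqrt N-1-t$. Gordon's inequality for $\Gamma^\top$ shows that $M\cap\ker\Gamma=\emptyset$ with the stated probability. Finally, \eqref{eq:nested} and the bound on $\E\Delta^2$ show that $\mu$ is within $\sqrt\varepsilon+N^{-1/2}$ of $(\E\norm{P_V\Pi_\cC g}_2^2/N)^{1/2}$.
\end{proof}

\subsection{A variance inequality for gradients of convex functions}
The next result takes the place of the Dvoretzky--Milman theorem in our analysis.

\begin{Theorem}\label{theo:var}
Let $\varphi:\R^d\to\R$ be convex with a $1$-Lipschitz gradient. Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $A=\E\nabla^2\varphi(g)$. For every $0\le k<d$,
\[
\sum_{j=1}^da_j^2\ \le\ \E\norm{\nabla\varphi(g)-\E\nabla\varphi(g)}_2^2\ \le\ 2\sum_{j\le k}a_j+C\,\omega(a_{k+1})\Tr A .
\]
\end{Theorem}

The Poincar\'e inequality only bounds the variance by $\Tr A$. The gain $\omega(a_{k+1})$ resembles the one in Talagrand's $L_1$--$L_2$ inequality \cite{Tal}, with the eigenvalues of $A$ in the role of influences; see \cite{DNS} for a related notion of influence for convex sets. Talagrand's inequality, however, needs partial derivatives that are much smaller in $L_1$ than in $L_2$. Theorem~\ref{theo:var} involves no basis and needs no such property.

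As in \cite{BKS}, the plan is to show that the Hermite components of low degree are small. Positivity of the Hessian is not enough for this. The matrix $gg^\top/\norm g_2^2$ is positive semi-definite with mean $I/d$, yet almost all its weight is in degree two. We also use that the Hermite coefficients of a Hessian are fully symmetric tensors, so that positivity is available in \emph{every} pair of indices. Proposition~\ref{prop:tensor} splits a tensor into pieces and finds a suitable pair for each piece.

\section{The approach: $\hat\beta$ behaves like a projection onto a cone}\label{sec:approach}

Let $K=\Sigma^{1/2}B$ and $\theta^*=\Sigma^{1/2}\beta^*$. The matrix $\Gamma=[-\xi/\sigma\,|\,G]$ is standard Gaussian, and $\beta$ interpolates the data if and only if $\Gamma(\sigma,\Sigma^{1/2}\beta-\theta^*)=0$. Hence $\|\hat\beta\|$ is the first value of $r$ at which the increasing family of cones
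\[
\cC_r=\cone(rK-\theta^*)
\]
meets $\ker\Gamma$ outside the origin, and $(\sigma,\hat w)$ is a point of contact.

The function $r\mapsto\delta(\cC_r)$ is continuous and strictly increasing. It equals $1/2$ at $r=0$ and tends to $p+1/2$, the value for the half-space $\cC_\infty=\{x_0\ge0\}$. So there is a unique $r_N$ with $\delta(\cC_{r_N})=N$. We set
\begin{equation}\label{eq:def}
U=\Pi_{\cC_{r_N}}g,\qquad A=A(\cC_{r_N}),\qquad
b=\frac{\norm{\E P_{\R^p}U}_2^2}N,\qquad v=\frac{\E\norm{U-\E U}_2^2}N .
\end{equation}
The eigenvalues $1\ge a_1\ge\dots\ge a_{p+1}\ge0$ of $A$ sum to $N$. They describe how the $N$ degrees of freedom of the interpolant are shared among directions. For a subspace $V\subset\R^p$, let $e_V=\E\norm{P_VU}_2^2/N$. Since the coordinate $U_0$ has variance at most $1$,
\begin{equation}\label{eq:bv}
b+v-1/N\le e_{\R^p}\le b+v .
\end{equation}

\begin{Proposition}\label{prop:transfer}
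For every subspace $V\subset\R^p$, with probability at least $1-2e^{-t^2/2}$,
\[
\big|\sqrt{\cE_V}-\sqrt{e_V}\big|\le24\,(t/\sqrt N)^{1/2}.
\]
On this event, $e_V/2-Ct/\sqrt N\le\cE_V\le2e_V+Ct/\sqrt N$.
\end{Proposition}

\begin{proof}
Define $r_+$ by $\delta(\cC_{r_+})=(\sqrt N+2+t)^2$, and put $r_+=\infty$ if there is no solution. In both cases $\cC_{r_N}\subset\cC_{r_+}$ and $\delta(\cC_{r_+})\le N+15t\sqrt N$. By Proposition~\ref{prop:cone}~i), $\|\hat\beta\|\le r_+$ with probability at least $1-e^{-t^2/2}$. The unit vector $x$ in the direction of $(\sigma,\hat w)$ then lies in $\cC_{r_+}\cap\ker\Gamma$, and $\norm{P_Vx}_2^2=\cE_V$. Apply Proposition~\ref{prop:cone}~ii) with $\varepsilon=15t/\sqrt N$.
\end{proof}

Proposition~\ref{prop:transfer} alone does not tell when overfitting is benign. The variance $v$ depends on the whole nonlinear map $\Pi_{\cC_{r_N}}$, and the Poincar\'e inequality only gives $v\le1$. The matrix $A$ is just the linear part of this map. It commutes with the symmetries of the problem, and it can be made isotropic by a choice of $\Sigma$. Theorem~\ref{theo:var} shows that this linear part decides whether $v$ is small.

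\section{Main estimation results}\label{sec:main}

\subsection{Upper and lower bounds for every norm, covariance and signal}

\begin{Theorem}\label{theo:main}
For every norm, every $\Sigma$ and every $\beta^*$, with probability at least $1-2e^{-t^2/2}$,
\[
\frac12\Big(b+\frac1N\sum_ja_j^2\Big)-\frac{Ct}{\sqrt N}\ \le\ \cE\ \le\ 2b+\min_{0\le k\le p}\Big(\frac{4k}N+C\omega(a_{k+1})\Big)+\frac{Ct}{\sqrt N}.
\]
\end{Theorem}

\begin{proof}
Theorem~\ref{theo:var}, applied to $\varphi=\frac12\|\Pi_{\cC_{r_N}}(\cdot)\|_2^2$, gives
\begin{equation}\label{eq:v}
\frac1N\sum_ja_j^2\le v\le\frac{2k}N+C\omega(a_{k+1}).
\end{equation}
Combine this with \eqref{eq:bv} and with Proposition~\ref{prop:transfer} for $V=\R^p$.
\end{proof}

\subsection{Price of overfitting}
The upper bound has the same structure as \eqref{eq:l2}. The term $k/N$ is the price of estimation on the top $k$ eigenvectors of $A$, and $\omega(a_{k+1})$ is the price of overfitting on the others. Since $\sum_ja_j^2\ge N^2/(p+1)$, the lower bound shows that $p\gg N$ is always necessary.

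The spectrum of $A$ decides whether the price of overfitting vanishes, but it cannot decide its rate. For $\Sigma=I_p$ and $\beta^*=0$, the $\ell_2$-norm and the $\ell_1$-norm both give a matrix $A$ with $p$ equal eigenvalues in $[(N-1)/p,N/p]$. Their rates are $N/p$ and $1/\log(p/N)$. These two norms thus realize the two sides of Theorem~\ref{theo:main}, up to the double logarithm and the term $t/\sqrt N$.

\subsection{Necessary and sufficient conditions for benign overfitting}

\begin{Corollary}\label{cor:iff}
Along any sequence of problems with $N\to\infty$, the following are equivalent:
\begin{itemize}
\item[i)] overfitting is benign;
\item[ii)] $b\to0$ and $\Tr(A^2)=o(N)$;
\item[iii)] $b\to0$ and there is $k=o(N)$ such that $a_{k+1}\to0$.
\end{itemize}
\end{Corollary}

\begin{proof}
Theorem~\ref{theo:main} with $t=N^{1/4}$ shows that iii) implies i) and that i) implies ii). Assume ii), and let $\eta=\Tr(A^2)/N$ and $k=\lfloor\sqrt\eta N\rfloor$. Then $a_{k+1}^2\le\eta N/(k+1)\le\sqrt\eta$, which gives iii).
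\end{proof}

As $\Tr A=N$, condition ii) can be written $N\Tr(A^2)=o(\Tr^2(A))$. This is the effective rank condition of \eqref{eq:l2}, with $A$ in place of $\Sigma_{k^*+1:p}$.

\subsection{The feature space decomposition}
The next statement involves only the estimator. It says that a failure of BO can always be seen in a subspace of dimension about $N$, however large $p$ is.

\begin{Theorem}\label{theo:fsd}
For every norm, every $\Sigma$ and every $\beta^*$, there is a deterministic subspace $V\subset\R^p$ with $\dim V\le N+1$ such that, with probability at least $1-4e^{-t^2/2}$,
\[
\cE_V\le\cE\le C\,\omega\big(\cE_V+t/\sqrt N\big).
\]
\end{Theorem}

For the $\ell_2$-norm, the best decomposition does not depend on the signal \cite{LS}. Here $A$ and $V$ depend on $\beta^*$, as one should expect. In the example following Theorem~\ref{theo:sym}, every rank one signal is learned, and no subspace of dimension $o(p)$ approximates all of them.

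\section{Conclusion}
\begin{itemize}
\item The decomposition into an estimation part of dimension $o(N)$ and an overfitting part, put forward in \cite{BLLT,BMR,LS}, is present for every norm. It has to be read from $A$ rather than from $\Sigma$.
\item Euclidean sections are not needed on the overfitting part. It is enough that the degrees of freedom be spread thinly over many directions, and every norm achieves this for some covariance once $p\gg N$.
\item We do not know whether the double logarithm in Theorem~\ref{theo:var} can be removed in general. Our bounds also do not detect rates faster than $N^{-1/2}$.
\item The design is Gaussian throughout. Some restriction is unavoidable at this level of generality, since BO for the $\ell_1$-norm can fail for sub-Gaussian designs \cite{BS}.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{theo:var}}

\subsection{Truncating one flattening of a tensor}
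Let $X\in(\R^d)^{\otimes q}$ and $E\subset[q]=\{1,\dots,q\}$. The \emph{flattening} $X_E$ is the matrix whose rows are indexed by the indices in $E$ and whose columns are indexed by the others. We write
\[
[X]_E=\norm{X_E}_{op}=[X]_{E^c},
\]
and $\norm X_2$ for the Euclidean norm of $X$. A set $E$ is \emph{proper} if $\emptyset\ne E\ne[q]$. It \emph{separates} $i$ and $j$ if it contains exactly one of them. Two sets $S$ and $E$ \emph{cross} if $S\cap E$, $S\setminus E$, $E\setminus S$ and $S^c\setminus E$ are all non-empty.

\begin{Lemma}\label{lem:trunc}
Let $S$ be proper, and let $X=\sum_hs_hB_h\otimes C_h$ be the singular value decomposition of $X_S$. For $\lambda>0$, let $R=\sum_{h:s_h>\lambda}s_hB_h\otimes C_h$. Then:
\begin{itemize}
\item[i)] $[X-R]_S\le\lambda$, and $\norm R_2$ and $\norm{X-R}_2$ are at most $\norm X_2$;
\item[ii)] if $E$ does not cross $S$, then $[R]_E$ and $[X-R]_E$ are at most $[X]_E$;
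\item[iii)] if $E$ crosses $S$, then
\[
[R]_E\le\lambda^{-1}\min\big([X]_{S\cap E}\,[X]_{S^c\setminus E},\ [X]_{S\setminus E}\,[X]_{E\setminus S}\big).
\]
\end{itemize}
\end{Lemma}

\begin{proof}
Point i) is clear. For $F\subset S$, orthonormality of the $C_h$ gives
\begin{equation}\label{eq:marginal}
X_FX_F^\top=\sum_hs_h^2\,(B_h)_F(B_h)_F^\top ,
\end{equation}
and the same holds with $C_h$ in place of $B_h$ when $F\subset S^c$. If $E$ does not cross $S$, then $E$ or $E^c$ is contained in $S$ or in $S^c$. The matrices \eqref{eq:marginal} for $R$ and for $X-R$ are partial sums of the one for $X$. This proves ii).

For iii), let $b_h=(B_h)_{S\cap E}$ and $c_h=(C_h)_{E\setminus S}$. Then $R_E=\sum_{s_h>\lambda}(s_hb_h\otimes I)(I\otimes c_h)$ is the product of a block row and a block column. Hence
\[
[R]_E^2\le\Big\|\sum_hs_h^2b_hb_h^\top\Big\|_{op}\Big\|\sum_{s_h>\lambda}c_h^\top c_h\Big\|_{op}
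\le[X]_{S\cap E}^2\;\lambda^{-2}\Big\|\sum_hs_h^2c_h^\top c_h\Big\|_{op}.
\]
By \eqref{eq:marginal}, the last norm equals $[X]_{S^c\setminus E}^2$. Replacing $E$ by $E^c$ gives the other bound.
\end{proof}

\subsection{A decomposition of tensors}
The next proposition was suggested by a theorem of Mader \cite{Mader}: a graph whose degrees are all large has two vertices that no small cut separates. Queyranne \cite{Quey} extended this fact to symmetric submodular functions. For a tensor, $-\log[X]_E$ plays the role of the size of the cut $E$, and Lemma~\ref{lem:trunc}~iii) plays the role of submodularity.

\begin{Proposition}\label{prop:tensor}
Let $q\ge3$ and $\gamma\ge128q$. Let $T\in(\R^d)^{\otimes q}$ satisfy $[T]_E\le1$ for all proper $E$, and $[T]_{\{i\}}\le(2q)^{-\gamma}$ for all $i$. Then $T$ is a sum of at most $2^q$ tensors $Y$, each with the following properties: $\norm Y_2\le\norm T_2$, and there are $i\ne j$, depending on $Y$, such that
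\[
[Y]_E\le4\cdot2^{-\gamma/2}\quad\text{for every $E$ separating $i$ and $j$.}
\]
\end{Proposition}

\begin{proof}
\emph{Thresholds.} For real $n\in(0,q]$, set
\[
\chi(n)=\frac n{4q}\log\frac{e^2q}n,\qquad\lambda_n=\chi(n)^\gamma .
\]
We have $d\log\chi/d\log n=1-1/\log(e^2q/n)\ge1/2$. Thus $\chi$ is increasing, and
\begin{equation}\label{eq:chi}
\frac n{2q}\le\chi(n)\le\frac12,\qquad\lambda_{\theta n}\le\theta^{\gamma/2}\lambda_n\quad\text{for }0<\theta\le1 .
\end{equation}

\emph{Construction.} Start from $X=T$. Declare all singletons \emph{treated}; they satisfy $[X]_{\{i\}}\le\lambda_1$. Then treat the sets $S$ with $2\le|S|\le q-1$, once each, in order of non-decreasing size. To treat $S$, let $R^S$ be given by Lemma~\ref{lem:trunc} with $\lambda=\lambda_{|S|}$, and replace $X$ by $X-R^S$. We claim that at all times
\begin{equation}\label{eq:inv}
[X]_E\le2\ \text{ for all proper }E,\qquad[X]_E\le2\lambda_{|E|}\ \text{ for all treated }E .
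\end{equation}
We argue by induction on the steps. By Lemma~\ref{lem:trunc}~ii), treating $S$ can increase $[X]_E$ only if $S$ crosses $E$, and then by at most $[R^S]_E$. We bound these increments, assuming that \eqref{eq:inv} held before each step made so far. Write $m=|S|$. All non-empty sets of size less than $m$ are treated before $S$.

\emph{First part of \eqref{eq:inv}.} If $E$ crosses $S$, one of $S\cap E$ and $S\setminus E$ has size at most $m/2$. Lemma~\ref{lem:trunc}~iii) and \eqref{eq:chi} give
\begin{equation}\label{eq:cross}
[R^S]_E\le4\lambda_{m/2}/\lambda_m\le4\cdot2^{-\gamma/2}.
\end{equation}
There are fewer than $2^q$ steps, so the total increase of $[X]_E$ is less than $1$.

\emph{Second part of \eqref{eq:inv}.} Let $|E|=n$. Just after $E$ is treated, $[X]_E\le\lambda_n$. Let $S$ be a later set that crosses $E$. Then $m\ge n$, and $a=|S\cap E|$ satisfies $1\le a\le n-1$. Put $\theta=\chi(m)/8$.

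Suppose first that $a\le\theta n$. By \eqref{eq:chi}, $1/\theta\le16q/n\le(e^2q/n)^2$, so
\[
\chi(a)\le\chi(\theta n)=\theta\chi(n)\Big(1+\frac{\log(1/\theta)}{\log(e^2q/n)}\Big)\le\frac38\,\chi(m)\chi(n).
\]
The first bound of Lemma~\ref{lem:trunc}~iii) gives $[R^S]_E\le4\lambda_a/\lambda_m\le4\cdot2^{-\gamma}\lambda_n$.

Suppose next that $a>\theta n$. The second bound of Lemma~\ref{lem:trunc}~iii), together with \eqref{eq:chi} and $\gamma\ge128q$, gives
\[
[R^S]_E\le\frac{4\lambda_{m-a}\lambda_{n-a}}{\lambda_m}\le4\lambda_{n-a}\le4\lambda_ne^{-\gamma\theta/2}\le4\lambda_n\Big(\frac m{e^2q}\Big)^{2m}.
\]
There are at most $(eq/m)^m$ sets of size $m$. Summing over both cases, the total increase of $[X]_E$ after $E$ is treated is at most
\[
4\lambda_n\Big(2^{q-\gamma}+\sum_{m\ge2}e^{-3m}\Big)\le\lambda_n .
\]
This proves \eqref{eq:inv}.

\emph{The pieces.} At the end, $T=X+\sum_SR^S$. There are at most $2^q$ terms, each of Euclidean norm at most $\norm T_2$. The final $X$ satisfies $[X]_E\le2\cdot2^{-\gamma}$ for all proper $E$, so any pair $i\neq j$ is suitable for it. For $R^S$, choose distinct $i,j\in S$, and let $E$ separate them. If $E$ crosses $S$, use \eqref{eq:cross}. Otherwise $E$ or $E^c$ is a non-empty strict subset of $S$, and so was treated before $S$. Lemma~\ref{lem:trunc}~ii) and \eqref{eq:inv} then give $[R^S]_E\le2\cdot2^{-\gamma}$.
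\end{proof}

\subsection{A fourth moment identity}
Let $z_3,\dots,z_q$ be independent standard complex Gaussian vectors in $\mathbb C^d$. For $Y\in(\R^d)^{\otimes q}$, let $Y(z)$ be the $d\times d$ matrix obtained by contracting index $l$ of $Y$ with $z_l$, for every $l\ge3$. Write $\norm M_{S_4}^4=\Tr\big((MM^*)^2\big)$. The following is the simplest case of the iterated noncommutative Khintchine inequality \cite{HP}.

\begin{Lemma}\label{lem:four}
$\E\norm{Y(z)}_{S_4}^4=\sum_E\norm{Y_E}_{S_4}^4$, where the sum is over the sets $E$ with $1\in E$ and $2\notin E$.
\end{Lemma}

\begin{proof}
Let $\zeta$ be a standard complex Gaussian vector and let $M_1,\dots,M_d$ be complex matrices. Since $\E\zeta_a\bar\zeta_b\zeta_c\bar\zeta_e=\delta_{ab}\delta_{ce}+\delta_{ae}\delta_{bc}$,
\[
\E\Big\|\sum_a\zeta_aM_a\Big\|_{S_4}^4=\Tr\Big(\big(\textstyle\sum_aM_aM_a^*\big)^2\Big)+\Tr\Big(\big(\textstyle\sum_aM_a^*M_a\big)^2\Big).
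\]
The two terms are the fourth powers of the $S_4$-norms of the block row and of the block column formed by the $M_a$. Apply this to $z_3,\dots,z_q$ in turn.
\end{proof}

\subsection{End of the proof of Theorem~\ref{theo:var}}
Let $u=\nabla\varphi$ and $\tau=\Tr A$. The Hessian $H=\nabla^2\varphi$ exists almost everywhere, is the weak derivative of $u$, and satisfies $0\preceq H\preceq I$.

\emph{Step 1: Hermite expansion.} Let $H^{(n)}$ be the component of $H(g)$ in the Wiener chaos of degree $n$, and let $Q_n=\E(H^{(n)})^2$. Then
\begin{equation}\label{eq:chaos}
\E\norm{u-\E u}_2^2=\sum_{n\ge0}\frac{\Tr Q_n}{n+1},\qquad Q_0=A^2,\qquad\sum_{n\ge0}Q_n=\E H^2\preceq A .
\end{equation}
This gives the lower bound, and shows that the variance is at most $\tau$.

Let $P$ be the projection onto the top $k$ eigenvectors of $A$. Let $q_0\ge3$ be an integer such that
\begin{equation}\label{eq:q0}
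a_{k+1}\le(2q_0)^{-256q_0}.
\end{equation}
We shall prove that
\begin{equation}\label{eq:goal}
\E\norm{u-\E u}_2^2\le2\Tr(PA)+3\tau/q_0 .
\end{equation}
This is enough. If $a_{k+1}=0$, let $q_0\to\infty$. If no $q_0\ge3$ satisfies \eqref{eq:q0}, then $\omega(a_{k+1})\gtrsim1$ and the bound $\tau$ suffices. Otherwise the largest admissible $q_0$ satisfies $1/q_0\lesssim\omega(a_{k+1})$.

\emph{Step 2: the Hermite coefficients.} Fix $1\le n\le q_0-2$ and put $q=n+2$. Let $\mathrm{He}_n$ be the tensor of Hermite polynomials of degree $n$. Two integrations by parts give
\[
D:=\E[H(g)\otimes\mathrm{He}_n(g)]=\E[\varphi(g)\mathrm{He}_q(g)].
\]
So $D$ is a fully symmetric tensor of order $q$, and $Q_n=D_{\{1\}}D_{\{1\}}^\top/n!$. Set $T=(2n)^{-n/2}D$ and $c_n=(2n)^n/n!$. Then
\begin{equation}\label{eq:TQ}
Q_n=c_n\,T_{\{1\}}T_{\{1\}}^\top,\qquad1\le c_n\le(2e)^n .
\end{equation}
In particular, $T_{\{1\}}T_{\{1\}}^\top\preceq A$ and $\norm T_2^2\le\tau$.

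Write $z_l=(g_l+\mathrm ig_l')/\sqrt2$ with independent standard real Gaussian vectors, and realize $g$ as $n^{-1/2}\sum_{l=3}^qg_l$. For every square integrable $F$,
\[
\E[F(g)\,z_3\otimes\dots\otimes z_q]=(2n)^{-n/2}\,\E[F(g)\mathrm{He}_n(g)].
\]
Indeed, for a polynomial both sides equal $(2n)^{-n/2}\E\nabla^nF(g)$, and polynomials are dense. Consequently, for every tensor $Y$,
\begin{equation}\label{eq:pair}
\inr{T,Y}=\E\Tr\big(H(g)\,Y(z)\big).
\end{equation}

\emph{Step 3: two consequences of \eqref{eq:pair}.} Let $E$ contain $1$ but not $2$. Take $Y=Y'\otimes Y''$, where $Y'$ and $Y''$ are unit tensors with indices in $E$ and in $E^c$. Then $Y(z)=Y'(z)Y''(z)^\top$ for two random vectors with $\E\norm{Y'(z)}_2^2=\E\norm{Y''(z)}_2^2=1$. Since $\norm H_{op}\le1$, we get $|\inr{T,Y}|\le1$. By the symmetry of $T$,
\begin{equation}\label{eq:op}
[T]_E\le1\quad\text{for every proper }E .
\end{equation}

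Next, let $Y$ satisfy $\norm Y_2^2\le\tau$ and $[Y]_E\le\varepsilon$ for all $E$ separating some pair $i,j$. By the symmetry of $T$, we may permute the indices of $Y$ and assume that this pair is $1,2$. We have $\E\Tr H^{4/3}\le\tau$, because $0\preceq H\preceq I$. We also have $\norm{Y_E}_{S_4}^4\le[Y]_E^2\norm Y_2^2$. H\"older's inequality in \eqref{eq:pair} and Lemma~\ref{lem:four} give
\begin{equation}\label{eq:test}
|\inr{T,Y}|\le\tau^{3/4}\big(2^{q-2}\varepsilon^2\tau\big)^{1/4}=2^{(q-2)/4}\sqrt\varepsilon\,\tau .
\end{equation}

\emph{Step 4: removing the top eigenvectors.} Let $T'=(I-P)^{\otimes q}T$. The projections acting on different indices commute, so
\begin{equation}\label{eq:head}
\norm T_2^2-\norm{T'}_2^2\le q\Tr\big(P\,T_{\{1\}}T_{\{1\}}^\top\big).
\end{equation}
By \eqref{eq:op}, $[T']_E\le1$ for every proper $E$. By \eqref{eq:TQ} and \eqref{eq:q0}, $[T']_{\{i\}}\le\sqrt{a_{k+1}}\le(2q)^{-\gamma}$ with $\gamma=128q_0$. Decompose $T'$ by Proposition~\ref{prop:tensor}, and apply \eqref{eq:test} to each piece with $\varepsilon=4\cdot2^{-64q_0}$:
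\[
\norm{T'}_2^2=\inr{T,T'}\le2^q\cdot2^{(q-2)/4}\cdot2\cdot2^{-32q_0}\,\tau\le2^{-30q_0}\tau .
\]
Together with \eqref{eq:TQ} and \eqref{eq:head}, this yields
\[
\Tr Q_n\le(n+2)\Tr(PQ_n)+(2e)^{q_0}2^{-30q_0}\tau\qquad\text{for }1\le n\le q_0-2 .
\]

\emph{Step 5: summation.} For $n=0$ we have $\Tr Q_0\le\Tr(PQ_0)+a_{k+1}\tau$. The terms with $n\ge q_0-1$ contribute at most $\tau/q_0$ to the variance in \eqref{eq:chaos}. Therefore
\[
\E\norm{u-\E u}_2^2\le2\sum_{n\ge0}\Tr(PQ_n)+\Big(a_{k+1}+q_0(2e)^{q_0}2^{-30q_0}+\frac1{q_0}\Big)\tau .
\]
The sum is at most $\Tr(PA)$, and each term in the bracket is at most $1/q_0$. This proves \eqref{eq:goal}.\qed

\section{Proof of Theorem~\ref{theo:sym}}

Let $\mathcal D_r=\cone(rB)$, and let $\mathcal D_\infty$ be the half-space $\{x_0\ge0\}$. In this section, $r_N$, $U$, $A$ and $v$ denote the objects of \eqref{eq:def} for the \emph{zero} signal. The corresponding $b$ vanishes because $B=-B$.

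\subsection{Reduction to the zero signal}
Let $s=\norm{\beta^*}\ell^*(B)/(\sigma\sqrt N)$. Since $\cE\le1$, we may assume $s\le1$. We show that, with probability at least $1-2e^{-t^2/2}$,
\begin{equation}\label{eq:weak}
\cE\le2v+C\big(s+t/\sqrt N\big).
\end{equation}

Write $g=(g_0,g')$ and set
\[
m_r=\max_{w\in rB}\frac{\inr{g',w}}{(\sigma^2+\norm w_2^2)^{1/2}}\ \ge0 .
\]
Then $|m_r-\norm{\Pi_{\mathcal D_r}g}_2|\le|g_0|$, and $m_{\lambda r}\le\lambda m_r$ for $\lambda\ge1$. Taking $L_2$-norms,
\begin{equation}\label{eq:scale}
\sqrt{\delta(\mathcal D_{\lambda r})}\le\lambda\big(\sqrt{\delta(\mathcal D_r)}+1\big)+1 .
\end{equation}
Moreover, $m_r\le(r/\sigma)\max_{w\in B}\inr{g',w}$. The last maximum has variance at most $\max_{w\in B}\norm w_2^2\le\frac\pi2\ell^*(B)^2$, so its $L_2$-norm is at most $2\ell^*(B)$. Hence $\sqrt N\le1+2r_N\ell^*(B)/\sigma$, which gives $r_N\ge\sigma\sqrt N/(8\ell^*(B))$. In other words, $\norm{\beta^*}\le8sr_N$.

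Define $r_+\in(r_N,\infty]$ as in the proof of Proposition~\ref{prop:transfer}, for the cones $\mathcal D_r$. Let $\cC'=\mathcal D_{(1+16s)r_+}$. If $r_+<\infty$, Proposition~\ref{prop:cone}~i) provides $w\in r_+B$ with $Gw=\xi$, with probability at least $1-e^{-t^2/2}$. Then $\beta^*+w$ interpolates the data, so
\[
\|\hat\beta-\beta^*\|\le r_++2\norm{\beta^*}\le(1+16s)r_+ .
\]
Thus $(\sigma,\hat w)\in\cC'$, and this also holds trivially if $r_+=\infty$. In both cases $\delta(\cC')\le N\big(1+C(s+t/\sqrt N)\big)$, by \eqref{eq:scale} and the definition of $r_+$. Proposition~\ref{prop:cone}~ii), with $\cC=\mathcal D_{r_N}$ and $V=\R^p$, together with \eqref{eq:bv}, gives \eqref{eq:weak}.

\subsection{Norms with enough symmetries}
The group of orthogonal maps preserving $B$ acts on $\R^{p+1}$ by fixing $e_0$. It preserves $\mathcal D_{r_N}$, so it commutes with $A$. Let $W$ be an eigenspace of $A$ with eigenvalue larger than $N/p$. It is invariant, and $\dim W<p$ because $\Tr A=N$. Its projection onto $\R^p$ is an invariant subspace of dimension less than $p$, hence is zero. So $W\subset\R e_0$, and $a_2\le N/p$. Inequality \eqref{eq:v} with $k=1$ gives $v\le2/N+C\omega(N/p)$, and \eqref{eq:weak} concludes.

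\subsection{Norms invariant under permutations and sign changes}
Here the classical argument through the logarithmic Sobolev inequality applies. The entries $A_{jj}$, $1\le j\le p$, have a common value $a\in(0,N/p]$. Given the other coordinates, $U_j$ is an odd non-decreasing function of $g_j$. So $\E U_j=0$, and Chebyshev's association inequality gives $\E|U_j|\,\E|g_j|\le\E U_jg_j=a$. Also $\E\norm{\nabla U_j}_2^2\le a$.

Let $\nu=\E U_j^2$. The Poincar\'e inequality gives $\nu\le a$. Jensen's inequality and the logarithmic Sobolev inequality give
\[
\nu\log\frac{\nu}{\pi a^2/2}\le\nu\log\frac\nu{(\E|U_j|)^2}\le\mathrm{Ent}(U_j^2)\le2a .
\]
Hence either $\nu\le2a^{3/2}$ or $\nu\le4a/\log(1/a)$. In all cases $\nu\lesssim a/\log(e/a)$. Therefore $v\le(1+p\nu)/N\lesssim1/N+1/\log(ep/N)$, and \eqref{eq:weak} concludes.\qed

\section{Proof of Theorem~\ref{theo:every}}

\subsection{An isotropic position}

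\begin{Lemma}\label{lem:position}
Let $2\le N<p$ and let $B\subset\R^p$ be a symmetric convex body. There is a positive definite $T$ such that $\delta(\cone(TB))=N$ and the compression of $A(\cone(TB))$ to $\R^p$ equals $aI_p$ for some $a\le N/p$.
\end{Lemma}

\begin{proof}
Let $\mathcal T=\{T:0\preceq T\preceq\rho I_p\}$, with $\rho$ to be chosen. For $T\in\mathcal T$, let $\bar A(T)$ be the compression of $A(\cone(TB))$ to $\R^p$, and let
\[
a(T)=\frac{N-A(\cone(TB))_{00}}p\in\Big[\frac{N-1}p,\frac Np\Big].
\]
Both are continuous in $T$. Consider the map sending $T$ to the Hilbert--Schmidt projection of $T+a(T)I_p-\bar A(T)$ onto $\mathcal T$. By Brouwer's theorem it has a fixed point $T$. Writing $a=a(T)$ and $\bar A=\bar A(T)$, we have
\begin{equation}\label{eq:vi}
\Tr\big((aI_p-\bar A)(T'-T)\big)\le0\quad\text{for all }T'\in\mathcal T .
\end{equation}

Suppose that $Tx=0$ for a unit vector $x$. Then $\cone(TB)$ is orthogonal to $x$, so $\inr{x,\bar Ax}=0$. This contradicts \eqref{eq:vi} for $T'=T+\rho xx^\top$.

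Suppose that $Tx=\rho x$ for a unit vector $x$. Let $r_0$ be the inradius of $B$, so that $\pm\rho r_0x\in TB$. Every $z$ in the polar cone of $\cone(TB)$ then satisfies $|\inr{z,x}|\le\sigma\norm z_2/(\rho r_0)$. Hence
\[
1-\inr{x,\bar Ax}=\E\big[\inr{g-\Pi_{\cone(TB)}g,x}\inr{g,x}\big]\le\frac{\sigma\sqrt{p+1}}{\rho r_0}.
\]
Choose $\rho$ so that the right-hand side is less than $1-N/p$. Then $\inr{x,\bar Ax}>a$, which contradicts \eqref{eq:vi} for $T'=T-\rho xx^\top$.

So $T$ is an interior point of $\mathcal T$, and \eqref{eq:vi} gives $\bar A=aI_p$. By the definition of $a$, the trace of $A(\cone(TB))$ is $N$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{theo:every}}
Apply Lemma~\ref{lem:position} in $V^\perp$ to the body $B'=B\cap V^\perp$, with $N-k$ in place of $N$, and let $T$ be the resulting operator on $V^\perp$. We take
\[
\Sigma^{1/2}=MP_V+TP_{V^\perp}
\]
with $M$ large. If $\beta^*\in V$, then $\theta^*=M\beta^*\in V$.

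Consider the cones $\mathcal L_r=V\oplus\cone(rTB')$. The function $\delta(\mathcal L_r)$ is strictly increasing and equals $N$ at $r=1$. By symmetry, $\E P_{\R^p}\Pi_{\mathcal L_1}g=0$. The compression of $A(\mathcal L_1)$ to $V^\perp$ has norm at most $(N-k)/(p-k)\le N/p$. Since $V^\perp$ has codimension $k+1$ in $\R^{p+1}$, the $(k+2)$-th eigenvalue of $A(\mathcal L_1)$ is at most $N/p$.

Let $M_n\to\infty$, let $r_n\to r\in(0,\infty)$, and let $\theta_n\in V$ satisfy $\norm{\theta_n}_2\le R$. Denote by $\Sigma_n$ the covariance matrix associated with $M_n$. We claim that
\begin{equation}\label{eq:limit}
\cone\big(r_n\Sigma_n^{1/2}B-\theta_n\big)\longrightarrow\mathcal L_r .
\end{equation}
Take a convergent sequence of points $s_n(\sigma,r_n\Sigma_n^{1/2}\beta_n-\theta_n)$ with $\beta_n\in B$, possibly along a subsequence. If $s_n\to0$, its limit lies in $V$. Otherwise $M_nP_V\beta_n$ is bounded, so the limit points of $\beta_n$ lie in $B'$. In both cases the limit lies in $\mathcal L_r$. Conversely, let $x\in V$, and let $w\in V^\perp$ satisfy $\norm w<1$. Then $\beta_n=w+(x+\theta_n)/(r_nM_n)$ lies in $B$ for large $n$, and $r_n\Sigma_n^{1/2}\beta_n-\theta_n\to x+rTw$. The positive multiples of the points $(\sigma,x+rTw)$ are dense in $\mathcal L_r$. This proves \eqref{eq:limit}.

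Apply \eqref{eq:limit} with constant radii on both sides of $1$. It shows that the radius at which the $n$-th problem has statistical dimension $N$ tends to $1$. Applying \eqref{eq:limit} again, with these radii, shows that the cone used in \eqref{eq:def} converges to $\mathcal L_1$. The sequences $M_n$ and $\theta_n$ were arbitrary. Hence, for $M$ large enough,
\[
b\le1/N\quad\text{and}\quad a_{k+2}\le2N/p\qquad\text{for all $\theta^*\in V$ with $\norm{\theta^*}_2\le R$.}
\]
Theorem~\ref{theo:main}, used with $k+1$ in place of $k$, concludes.\qed

\section{Proof of Theorem~\ref{theo:fsd}}

Let $W\subset\R^{p+1}$ be spanned by the top $N$ eigenvectors of $A$. Let $V$ be spanned by $P_{\R^p}W$ and $\E P_{\R^p}U$. Then $\dim V\le N+1$ and $W\subset\R e_0\oplus V$. Since $A=\E Ug^\top$, Bessel's inequality gives $\Cov(U)\succeq A^2$. The variance of $U_0$ is at most $1$, so
\[
\epsilon:=e_V+\frac1N=b+\frac{\Tr(P_V\Cov(U))+1}N\ \ge\ b+\frac1N\sum_{j\le N}a_j^2 .
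\]
If $\epsilon<1$, take $k=\lfloor\sqrt\epsilon N\rfloor<N$. Then $a_{k+1}^2\le\epsilon N/(k+1)\le\sqrt\epsilon$, and \eqref{eq:bv} and \eqref{eq:v} give
\[
e_{\R^p}\le b+v\le\epsilon+2\sqrt\epsilon+C\omega(\epsilon^{1/4})\lesssim\omega(\epsilon).
\]
If $\epsilon\ge1$, the same bound holds because $e_{\R^p}\le1$.

Apply Proposition~\ref{prop:transfer} to $V$ and to $\R^p$. With probability at least $1-4e^{-t^2/2}$, we have both $\epsilon\lesssim\cE_V+t/\sqrt N$ and $\cE\lesssim\omega(\epsilon)+t/\sqrt N$. The properties of $\omega$ recalled in the introduction give the upper bound. The lower bound is trivial.\qed

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{ALSS} R.~Adamczak, G.~Lecu\'e, Z.~Shang and M.~Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.

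\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3, 2014.

\bibitem{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA}, 117, 2020.

\bibitem{BMR} P.~L. Bartlett, A.~Montanari and A.~Rakhlin. Deep learning: a statistical viewpoint. \emph{Acta Numerica}, 30, 2021.

\bibitem{BS} D.~Barzilai and O.~Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

\bibitem{BKS} I.~Benjamini, G.~Kalai and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 90, 1999.

\bibitem{DNS} A.~De, S.~Nadimpalli and R.~A. Servedio. Convex influences. arXiv:2109.03107, 2021.

\bibitem{DRSY} K.~Donhauser, N.~Ruggeri, S.~Stojanovic and F.~Yang. Fast rates for noisy interpolation require rethinking the effect of inductive bias. \emph{ICML}, 2022.

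\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.

\bibitem{HP} U.~Haagerup and G.~Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.}, 71, 1993.

\bibitem{Han} Q.~Han. Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. \emph{Ann. Statist.}, 51, 2023.

\bibitem{KZSS} F.~Koehler, L.~Zhou, D.~J. Sutherland and N.~Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. \emph{NeurIPS}, 2021.

\bibitem{KB} G.~Kur and P.~Bizeul. Minimum norm interpolation via the local theory of Banach spaces: the role of $2$-uniform convexity. arXiv:2603.28956, 2026.

\bibitem{KP} G.~Kur and R.~Pathak. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694, 2026.

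\bibitem{LS} G.~Lecu\'e and Z.~Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873, 2022.

\bibitem{Mader} W.~Mader. Grad und lokaler Zusammenhang in endlichen Graphen. \emph{Math. Ann.}, 205, 1973.

\bibitem{Quey} M.~Queyranne. Minimizing symmetric submodular functions. \emph{Math. Programming}, 82, 1998.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Tal} M.~Talagrand. On Russo's approximate zero-one law. \emph{Ann. Probab.}, 22, 1994.

\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.

\bibitem{TB} A.~Tsigler and P.~L. Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{WDY} G.~Wang, K.~Donhauser and F.~Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{AISTATS}, 2022.

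\end{thebibliography}
\end{footnotesize}
\end{document}
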